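# When does a lower intrinsic dimension lower the Bayes error of projected quadratic discriminant classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Palias and Kabán conjectured that the Bayes error of projected Quadratic Discriminant Analysis (QDA) is monotone in the intrinsic dimension of the classes, and tested this on randomly oriented covariances. We determine in what sense the conjecture holds in that model. It is false for the effective rank, by an exponential margin. The appropriate notion is a partial order, faster spectral decay, which we show to be necessary and sufficient for the Bhattacharyya bound to improve at all orientations and means.

In the ambient space, the expected Bayes error itself is monotone in this order, for any number of classes. Under random projection to $k$ dimensions it is exactly monotone in the rank. For general spectra it is monotone up to an error that vanishes as $k$ grows, uniformly in all other parameters. For equal means we identify the error exponent: it is the gap in Newton's inequalities for the eigenvalues. Under principal component analysis (PCA), monotonicity fails. We compute the PCA exponent at strong compression and obtain an explicit criterion for PCA to beat random projection.

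**Keywords** Quadratic discriminant analysis · Intrinsic dimension · Random projection · Principal component analysis · Chernoff information

## 1 Introduction

Data that occupy few directions of their ambient space are widely expected to be easier to classify. The usual evidence is an upper bound on the error that grows with some measure of intrinsic dimension (ID). Such a bound cannot show that the error itself grows, or that the chosen measure is the relevant one.

For QDA, Palias and Kabán [1] proved bounds under Gaussian random projection, random orthogonal projection and PCA. Their bounds for random projections involve the effective rank $\operatorname{tr}(\Sigma)/\lambda_{\max}(\Sigma)$. In their Sect. 4 they conjectured, informally, that the error is monotone in the ID. Their experiments supported this under random projection. Under PCA the picture was different: the rank had no visible effect, and in a second set of experiments PCA had the smaller error.

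We study the true Bayes error when the classes have a common spectrum and independent random orientations. We ask which changes of the spectrum lower the error, how large the error is after a random projection, and when PCA does better.

Section 2 describes the model and earlier work. Section 3 contains the theorems and proofs. Section 4 applies them to explicit spectra, and Sect. 5 states what remains open.

## 2 Background

### 2.1 The QDA model

There are $L$ equally likely classes, with $L=2$ unless stated otherwise. Class $y$ has law $\mathcal N(\mu_y,\Sigma_y)$ on $\mathbb R^d$, where

$$\Sigma_y=V_y\Lambda V_y^T,\qquad \Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d\ge0),\quad\lambda_1>0. \tag{1}$$

Except in Theorem 1, the $V_y$ are independent uniformly random orthogonal matrices. The classifier knows all parameters. We write $\operatorname{Err}(\Lambda)$ for its Bayes error, after projection when there is one.

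For two nonsingular Gaussian densities $f_0,f_1$ with covariances $S_0,S_1$ and mean difference $m$, put $S_s=(1-s)S_0+sS_1$. The Chernoff distance is

$$K(s)=-\log\int f_0^sf_1^{1-s}=\frac{s(1-s)}2\,m^TS_s^{-1}m+\frac12\log\frac{|S_s|}{|S_0|^{1-s}|S_1|^s}. \tag{2}$$

We call its two parts the mean term and the covariance term. The Bhattacharyya distance is $K(1/2)$. With $K^*=\max_{0\le s\le 1}K(s)$, Lemma 1 in the appendix gives

$$c\,(1+K^*)^{-6}e^{-K^*}\le\operatorname{Err}\le e^{-K^*} \tag{3}$$

for an absolute constant $c>0$.

**Definition 1** (Decay order) We say that $\Lambda'$ *decays faster* than $\Lambda$, written $\Lambda'\preceq\Lambda$, if $\lambda_i'=c_i\lambda_i$ for some $1\ge c_1\ge\dots\ge c_d\ge0$.

In that case $\Lambda'/\operatorname{tr}\Lambda'$ majorises $\Lambda/\operatorname{tr}\Lambda$ [2]. Hence the rank, the effective rank and the participation ratio $(\operatorname{tr}\Lambda)^2/\operatorname{tr}\Lambda^2$ of $\Lambda'$ are at most those of $\Lambda$.

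### 2.2 Related work

The closest work is [1], which followed bounds for the compressive Fisher discriminant [3]. Its bounds allow arbitrary covariances but are one-sided. Reboredo et al. [4] and Nokleby et al. [5] study randomly oriented low-rank classes, with emphasis on vanishing noise. Bandeira et al. [6] ask when randomly projected convex classes remain disjoint. We know of no earlier theorem that orders the Bayes errors of general spectra in model (1).

It is known that PCA can discard the discriminative directions [7, 8]. Artemiou and Li [9] show that, in a randomly oriented regression model, leading components tend to be more predictive. Supervised projections are treated in [10]. These works do not compare the QDA error exponents of PCA and random projection.

Several of our tools have precedents.

- The order in Definition 1 comes from Marshall, Olkin and Proschan [2].
- Sra [11] proved that the covariance term at $s=1/2$ contracts under fractional matrix powers.
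- For centred classes, inequality (6) below follows from the unconditional (B)-theorem [12].
- The expected determinant in Theorem 4 is a finite free convolution [13].
- The ordering of inclusion probabilities in Theorem 5 is familiar from survey sampling [14].
- The resolvent expansion and the norm bound in Theorem 6 are standard devices of free probability [15]. Two-resolvent formulas of a similar kind appear in [16].

### 2.3 Our contributions

1. We characterise the decay order (Theorem 1) and prove that the ambient Bayes error is monotone in it (Theorem 2).
2. Under random projection we prove exact monotonicity in the rank (Theorem 3), find the error exponent (Theorem 4), and prove uniform asymptotic monotonicity for all spectra (Theorem 5).
3. We decide when PCA beats random projection at strong compression (Theorem 6).
4. We show that the effective rank does not order the errors, and neither does majorisation (Sect. 4).

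## 3 Results

**Notation** The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for determinant or volume, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices are in the semidefinite order. A *frame* is a matrix with orthonormal rows.

### 3.1 QDA in the ambient space

**Theorem 1** (Characterisation of the decay order) *Let $\Lambda,\Lambda'$ be nonsingular. Then $\Lambda'\preceq\Lambda$ if and only if $K_{\Lambda'}(1/2)\ge K_\Lambda(1/2)$ for all orthogonal $V_0,V_1$ and all $\mu_0,\mu_1$. In that case $K_{\Lambda'}(s)\ge K_\Lambda(s)$ for every $s\in[0,1]$.*

*Proof* For necessity, take equal means, $V_0=I$, and let $V_1$ exchange coordinates $i$ and $i+1$. Then $K(1/2)=\log\frac{1+\rho}{2\sqrt\rho}$ with $\rho=\lambda_i/\lambda_{i+1}\ge1$. This increases with $\rho$, so $\lambda_i'/\lambda_i$ must be nonincreasing. Taking $V_0=V_1=I$ and a mean difference along the first axis gives $\lambda_1'\le\lambda_1$.

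For sufficiency, join the spectra by the path

$$\Lambda_u=e^{-uA}\Lambda,\qquad A=\operatorname{diag}(a_i),\quad a_i=-\log c_i,\quad 0\le u\le1. \tag{4}$$

Here $0\le a_1\le\dots\le a_d$, and the eigenvalues stay ordered. The mean term is nondecreasing along the path, because $S_s$ decreases.

The matrix $A$ is a nonnegative combination of projectors $Q$ onto the last $d-j$ coordinates, $0\le j<d$. It suffices to differentiate the covariance term in one such direction, at an arbitrary spectrum. Put

$$N=(1-s)V_0\Lambda QV_0^T+sV_1\Lambda QV_1^T,\qquad \bar Q=(1-s)V_0QV_0^T+sV_1QV_1^T.$$

The derivative is $\frac12[d-j-\operatorname{tr}(S_s^{-1}N)]$. With $\theta=\lambda_{j+1}$ and $T=\theta(I-\bar Q)$, we have $S_s\ge N+T$ and $0<N+T\le\theta I$. Therefore

$$\operatorname{tr}(S_s^{-1}N)\le\operatorname{tr}((N+T)^{-1}N)=d-\operatorname{tr}((N+T)^{-1}T)\le d-\operatorname{tr}(T)/\theta=d-j.\qquad\square$$

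Theorem 1 orders the bounds. Averaging over orientations lets us order the errors themselves.

**Theorem 2** (Monotonicity of the Bayes error) *Let $L\ge2$, and let the means be independent $\mathcal N(0,\tau^2I)$ vectors, independent of the $V_y$, with $\tau\ge0$. If $\Lambda'\preceq\Lambda$, then*

$$\mathbb E\operatorname{Err}(\Lambda')\le\mathbb E\operatorname{Err}(\Lambda).$$

The proof rests on the following representation. Suppose that the class densities are independent copies of a random density $f$, and let $\psi(x,t)=\Pr\{f(x)>t\}$ for $t>0$. Then $\iint\psi=1$ and $\mathbb E\int\max_yf_y=\iint[1-(1-\psi)^L]$. Hence

$$\mathbb E\operatorname{Err}=\iint\Phi(\psi(x,t))\,dx\,dt,\qquad \Phi(v)=v-\frac{1-(1-v)^L}{L}. \tag{5}$$

The function $\Phi$ is convex on $[0,1]$, with $\Phi(0)=\Phi'(0)=0$.

*Proof of Theorem 2* If $\Lambda'$ is singular, its classes are almost surely mutually singular and its error is zero. So assume that both spectra are nonsingular.

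*Reduction to balls.* Let $B_r$ be the centred ball of radius $r$, and let $D=\Lambda^{1/2}B_\rho$. At height $t=(2\pi)^{-d/2}|\Lambda|^{-1/2}e^{-\rho^2/2}$, the level set of $f$ is $\mu+VD$. We have $|dt|=w(\rho)\,d\rho/|D|$ with $w$ independent of $\Lambda$. Also, $\Phi$ is a nonnegative mixture of the functions $(\cdot-v)_+$ with $v>0$. By (5), it suffices to prove monotonicity of

$$J=\frac1{|D|}\int\big(\Pr\{x\in\mu+VD\}-v\big)_+dx$$

for fixed $\rho$ and $v$.

Let $\eta$ be uniform on $D$, and let $h$ be the density of $W=\eta+\mu$. It is log-concave and even in each coordinate. The probability inside $J$ equals $|D|$ times the spherical average of $h$, so it is a nonincreasing function of $\|x\|$. Consequently

$$J=\sup_{r\ge0}\Big[\Pr\{\|W\|\le r\}-v\,\frac{|B_r|}{|D|}\Big].$$

Along the path (4), put $\eta_u=e^{-uA}\eta$, $W_u=\eta_u+\mu$ and $r_u=re^{-u\bar a}$, where $\bar a=\operatorname{tr}(A)/d$. The volume ratio in the last display is then constant. It remains to show that

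$$u\mapsto\Pr\{\|W_u\|\le r_u\}\quad\text{is nonincreasing}. \tag{6}$$

We may take $\tau>0$, since the case $\tau=0$ of (6) follows by a limit.

*Proof of (6).* Now let $h$ denote the density of $W_u$. It is transported by the velocity field $-A\,\mathbb E[\eta_u\mid W_u=x]$, and

$$\mathbb E[\eta_u\mid W_u=x]=x+\tau^2\nabla\log h(x).$$

Since $x_i\partial_ih\le0$ and $a_i\ge0$, the derivative in (6) is

$$\frac1{r_u}\int_{\|x\|=r_u}\Big(\sum_ia_i(x_i^2h+\tau^2x_i\partial_ih)-\bar a\|x\|^2h\Big)\le\frac1{r_u}\sum_i(a_i-\bar a)M_i, \tag{7}$$

where $M_i=\int_{\|x\|=r_u}x_i^2h$.

Fix $i<j$, and let $\pi$ exchange coordinates $i$ and $j$. The current ellipsoid $D$ has $i$-th axis at least as long as its $j$-th. So, in the coordinates $(x_i\pm x_j)/\sqrt2$, the function $1_D-1_D\circ\pi$ is odd in each of the two and nonnegative when both are positive. Convolution with an isotropic Gaussian preserves these properties. Thus $(x_i^2-x_j^2)(h-h\circ\pi)\ge0$, which gives $M_i\ge M_j$.

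The $a_i$ are nondecreasing and the $M_i$ are nonincreasing. Chebyshev's sum inequality shows that (7) is nonpositive. $\square$

### 3.2 QDA under random projection

A Gaussian matrix $R$ and the frame $(RR^T)^{-1/2}R$ differ by an invertible map, so they give the same Bayes error. We condition on the projection and fix any $k\times d$ frame $U$. Then $U_y=UV_y$ are independent uniform frames, and the projected covariances are $S_y=U_y\Lambda U_y^T$.

For the rank, monotonicity is exact and does not need Gaussian classes.

**Theorem 3** (Monotonicity in the rank) *Let $Z$ have any density on $\mathbb R^d$. Let class $y$ be the law of $\mu_y+\Pi_yV_yZ$, where $L,\mu_y,V_y$ are as in Theorem 2 and the $\Pi_y$ are further independent uniform projectors of rank $r$. Then the expected Bayes error after projection is nondecreasing in $r\in\{k,\dots,d\}$.*

For standard Gaussian $Z$, this is model (1) with $r$ unit eigenvalues and $d-r$ zeros.

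*Proof* First apply to each of $L$ i.i.d. random classes an independent copy of a random invertible affine map $x\mapsto Hx+b$. This replaces $\psi$ by

$$\mathbb E\,\psi\big(H^{-1}(x-b),\ t\,|\det H|\big).$$

Each such change of $(x,t)$ preserves Lebesgue measure. By (5) and Jensen's inequality, the expected error does not increase. We show that lowering the rank by one is an operation of this kind.

Call a random matrix *bi-invariant* if its law is unchanged by orthogonal multiplication on either side. A bi-invariant $k\times n$ matrix, $n\ge k$, is distributed as a bi-invariant $k\times k$ matrix times an independent uniform frame.

At rank $r$, the matrix $U\Pi V$ is distributed as $T_r$ times an independent uniform $r\times d$ frame, where $T_r$ is the $k\times r$ corner of a uniform orthogonal matrix. Write $T_{r+1}=GQ$ with $G$ square and $Q$ a uniform frame. Factor the first $r$ columns of $Q$ in the same way, as $HQ'$. Then $H$ is almost surely invertible and $\|H\|\le1$.

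Ranks $r+1$ and $r$ therefore give the matrices $GU'$ and $GHU'$. Here $G,H$ are bi-invariant, $U'$ is a uniform $k\times d$ frame, and all three are independent. A square bi-invariant matrix has the law of its transpose, so $GH$ has the law of $HG$.

Finally, given $H$, the projected mean $\mathcal N(0,\tau^2I_k)$ can be written as $Hm+b$, with independent $m\sim\mathcal N(0,\tau^2I_k)$ and $b\sim\mathcal N(0,\tau^2(I-HH^T))$. So a class of rank $r$ is distributed as $H(m+GU'Z)+b$, as required. $\square$

For a general spectrum, let $e_j$ be the $j$-th elementary symmetric polynomial of the eigenvalues. Define

$$p_j=\frac{e_j}{\binom dj},\qquad \mathcal E_k(\Lambda)=\frac12\log\frac{p_{\lfloor k/2\rfloor}\,p_{\lceil k/2\rceil}}{p_k}. \tag{8}$$

Newton's inequalities say that the sequence $(p_j)$ is log-concave, so $\mathcal E_k\ge0$.

**Theorem 4** (Error exponent under random projection) *Let $\mu_0=\mu_1$, $\operatorname{rank}\Lambda\ge k$ and $0<\delta<1$. With probability at least $1-\delta$,*

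$$\Big|\log\frac1{\operatorname{Err}(\Lambda)}-\mathcal E_k(\Lambda)\Big|\le C\log\frac{k\,(2+\mathcal E_k(\Lambda))}{\delta}.$$

The estimate is two-sided, and places no restriction on $d$ or on the condition number. If $\operatorname{rank}\Lambda<k$, the error is almost surely zero.

*Proof* By the Cauchy–Binet formula,

$$|S_s|=\sum_{j=0}^k(1-s)^js^{k-j}N_j,\qquad N_j=\sum_{\#I=j,\ \#J=k-j}\lambda_I\lambda_J\det[U_{0,I},U_{1,J}]^2.$$

Here $\lambda_I=\prod_{i\in I}\lambda_i$, and $U_{y,I}$ consists of the columns of $U_y$ indexed by $I$. For fixed $j$, all the squared determinants have the law of a single variable $\zeta_j$.

Apply Gram–Schmidt to the columns of independent standard Gaussian matrices of sizes $d\times j$ and $d\times(k-j)$. Their first $k$ rows together form a $k\times k$ Gaussian matrix $\Gamma$. Then $(\det\Gamma)^2$ is $\zeta_j$ times an independent variable, the product of the squared determinants of the two triangular factors. That variable has mean $\frac{d!}{(d-j)!}\frac{d!}{(d-k+j)!}$. Since $\mathbb E(\det\Gamma)^2=k!$, we obtain

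$$\mathbb EN_j=\binom kjp_jp_{k-j}.$$

Moreover, $\zeta_j/\mathbb E\zeta_j$ is a conditional expectation of $(\det\Gamma)^2/k!$, and $N_j/\mathbb EN_j$ is a convex combination of copies of $\zeta_j/\mathbb E\zeta_j$. Two uses of Jensen's inequality give

$$\mathbb E\Big(\frac{N_j}{\mathbb EN_j}\Big)^{-1/4}\le\prod_{i=1}^k\mathbb E\Big(\frac{\chi_i^2}{i}\Big)^{-1/4}\le C\prod_{i=3}^k\Big(\frac i{i-2}\Big)^{1/4}\le C\sqrt k.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|\log(N_j/\mathbb EN_j)|\le C\log(2k/\delta)$ for all $j$. Note that $N_k=|S_0|$ and $N_0=|S_1|$. On this event, for every $s$, the covariance term is within $C\log(2k/\delta)$ of

$$z_\Lambda(s)=\frac12\log\sum_{j=0}^k\binom kj(1-s)^js^{k-j}\,\frac{p_jp_{k-j}}{p_k}. \tag{9}$$

By log-concavity, $p_jp_{k-j}$ is largest at $j=\lfloor k/2\rfloor$. Hence $z_\Lambda(s)\le\mathcal E_k$ for all $s$, while $z_\Lambda(1/2)\ge\mathcal E_k-\frac12\log(k+1)$. Now apply (3). $\square$

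We can now address the conjecture of [1] for arbitrary spectra and fixed means.

**Theorem 5** (Monotonicity under random projection) *Let $\Lambda'\preceq\Lambda$ and $k\le d$.*

*(a) For all $\mu_0,\mu_1$,*

$$\mathbb E\operatorname{Err}(\Lambda')\le\mathbb E\operatorname{Err}(\Lambda)+\varepsilon_k,$$

*where $\varepsilon_k\to0$ is a universal sequence, independent of $d$, the spectra and the means.*

*(b) Use the same $V_0,V_1$ for both spectra, and let $\operatorname{rank}\Lambda\ge k$. With probability at least $1-\delta$, simultaneously for all $\mu_0,\mu_1$,*

$$\operatorname{Err}(\Lambda')\le\Big(\frac{2k}\delta\Big)^C\operatorname{Err}(\Lambda)\Big(1+\log\frac1{\operatorname{Err}(\Lambda)}\Big)^6.$$

Part (a) covers errors of constant size, and part (b) covers exponentially small ones. In both proofs we may assume $\operatorname{rank}\Lambda'\ge k$.

*Proof of (b)* We first show that $z_{\Lambda'}\ge z_\Lambda$. By continuity we may take both spectra nonsingular. For $1\le j\le d$, the numbers

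$$q_i^{(j)}=\frac{\lambda_i\,e_{j-1}(\lambda^{-i})}{j\,e_j(\lambda)}$$

form a probability vector, where $\lambda^{-i}$ omits $\lambda_i$. As a function of $i$, the ratio $q_i^{(j+1)}/q_i^{(j)}$ is proportional to $(e_j/e_{j-1})(\lambda^{-i})$. By Newton's inequalities, $e_j/e_{j-1}$ is nondecreasing in each argument. The ratio is therefore nondecreasing in $i$.

It follows that $\bar a_j=\sum_ia_iq_i^{(j)}$ is nondecreasing in $j$. Along the path (4), for $0<j<k$,

$$\frac d{du}\log\frac{p_jp_{k-j}}{p_k}=k\bar a_k-j\bar a_j-(k-j)\bar a_{k-j}\ge0.$$

This proves $z_{\Lambda'}\ge z_\Lambda$.

The mean term for $\Lambda'$ is at least that for $\Lambda$, because $S_s'\le S_s$. Applying the approximation (9) to both spectra gives $K^*_{\Lambda'}\ge K^*_\Lambda-C\log(2k/\delta)$. The claim follows from (3). $\square$

*Proof of (a)* Suppose that the claim fails by a fixed $\varepsilon>0$ along a sequence with $k\to\infty$. In particular, $\mathbb E\operatorname{Err}(\Lambda')\ge\varepsilon$. Put

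$$\bar\lambda=\frac{\operatorname{tr}\Lambda}d,\qquad x_i=\frac kd\Big(\frac{\lambda_i}{\bar\lambda}-1\Big),\qquad W_y=\frac dk\,U_y\operatorname{diag}(x)U_y^T,$$

so that $S_y=\bar\lambda(I+W_y)$ and $\sum_ix_i=0$. Let $m=U(\mu_0-\mu_1)$. Primes refer to $\Lambda'$.

*Step 1: compactness.* With probability at least $\varepsilon$ we have $\operatorname{Err}(\Lambda')\ge\varepsilon/2$, so that $K_{\Lambda'}(1/2)$ is bounded. On this event the eigenvalues $b_i$ of $S_0'^{-1}S_1'$ lie in a compact subset of $(0,\infty)$, and $\sum_i(b_i-1)^2$ is bounded. Thus, for a constant $M=M(\varepsilon)$,

$$M^{-1}S_1'\le S_0'\le MS_1',\qquad\|S_0'-S_1'\|_F\le M\|S_0'\|. \tag{10}$$

A top unit eigenvector $v$ of $S_0'$ is independent of $S_1'$, so $\mathbb E\,v^TS_1'v=\bar\lambda'$. By Markov's inequality and (10), both $\|S_0'\|/\bar\lambda'$ and $\|W_0'-W_1'\|_F$ are bounded with probability at least $\varepsilon/2$. Lemma 2 shows that $\|x'\|$ is bounded. By majorisation, $\|x\|\le\|x'\|$.

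Pass to a subsequence along which, for each fixed $i\ge1$,

$$x_i\to\xi_i\ge0,\qquad x_{d+1-i}\to\xi_{-i}\le0,\qquad\|x\|^2\to w+\sum_{i\ne0}\xi_i^2,\qquad\frac{\|m\|^2}{\bar\lambda}\to\Delta,$$

and likewise with primes. Here $w,w'\ge0$.

Any fixed number of the vectors $\sqrt{d/k}\,U_{y,\{i\}}$ are asymptotically orthonormal. Separate the first and last $n$ indices, bound the remainder by Lemma 2, and let $n\to\infty$. Weyl's inequalities then give the following:

> $(*)$ For each fixed $j$, the $j$-th largest and $j$-th smallest eigenvalues of $(1-s)W_0+sW_1$ converge in probability to the corresponding members of the multiset $\{(1-s)\xi_i,\ s\xi_i\}_{i\ne0}$, padded with zeros.

The same holds with primes. We must have $\xi'_{-1}>-1$. Otherwise $S_0'/\bar\lambda'$ would have a vanishing eigenvalue, in a direction independent of $S_1'$. The quadratic form of $S_1'/\bar\lambda'$ tends to 1 in that direction, which contradicts (10). Also $\Delta'<\infty$, since otherwise the mean term diverges.

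*Step 2: comparison of the limits.* The weights $(x_i+k/d)/k$ sum to one. The primed weights are obtained from them by nonincreasing factors $\rho_i=c_i\bar\lambda/\bar\lambda'$. For fixed $n$, the middle indices $I_n=\{n+1,\dots,d-n\}$ carry weight $1-O(1/k)$ in both cases. The weighted average of $\rho_i$ over $I_n$ therefore tends to 1.

Hence $\liminf\rho_i\ge1$ and $\limsup\rho_{d+1-i}\le1$ for fixed $i$. This gives

$$\xi_i'\ge\xi_i\ge0,\qquad-1<\xi_{-i}'\le\xi_{-i}\le0. \tag{11}$$

The decay order also holds on $I_n$. By majorisation, the coefficient of variation of the primed eigenvalues on $I_n$ is at least that of the unprimed ones. The sums of $x_i$ and of $x_i'$ over $I_n$ are bounded, so this says

$$\sum_{I_n}x_i'^2\ge\sum_{I_n}x_i^2-o(1).$$

Letting $n\to\infty$ gives $w'\ge w$. Finally $\Delta'\ge\Delta$, because $\bar\lambda'\le\bar\lambda$.

*Step 3: the limiting problem.* By Lemma 2, the trace of $(1-s)W_0+sW_1$ tends to zero, and its squared Frobenius norm is $((1-s)^2+s^2)\|x\|^2+o_P(1)$. Since $\log(1+t)-t+t^2/2=O(|t|^3)$ near zero, these facts and $(*)$ determine the limit of $\log|S_s/\bar\lambda|$. By rotation invariance, $m^TS_s^{-1}m\to\Delta$. We obtain, in probability,

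$$K_\Lambda(s)\to\frac12\sum_{i\ne0}\log\frac{(1+s\xi_i)(1+(1-s)\xi_i)}{1+\xi_i}+\frac{s(1-s)}2(w+\Delta).$$

The right side is the Chernoff distance of a problem with independent Gaussian coordinates. For each $i$, it has two centred coordinates with class variances $(1+\xi_i,1)$ and $(1,1+\xi_i)$. One further coordinate has unit variance and mean difference $\sqrt{w+\Delta}$.

Under the law proportional to $\sqrt{f_0f_1}$, convergence of $K$ is convergence of the moment generating function of $\ell=\log(f_0/f_1)$ near zero. Since $\operatorname{Err}=\frac12e^{-K(1/2)}\,\mathbb Ee^{-|\ell|/2}$ under that law, the Bayes error converges to that of the limiting problem. The same holds with primes.

By Step 2, the unprimed limiting problem can be simulated from the primed one. Indeed, adding noise by $X\mapsto\sqrt t\,X+\sqrt{1-t}\,\mathcal N(0,1)$ multiplies $\xi$ by $t$ and a mean difference by $\sqrt t$. Its Bayes error is therefore at least as large, which is a contradiction. $\square$

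### 3.3 QDA under principal component analysis

As in [1], PCA projects onto the top $k$ eigenvectors of $\Sigma_0+\Sigma_1$. We take equal means. We assume that the eigenvalues of $\Lambda$ stay in a compact subset of $(0,\infty)$, and that their empirical law converges as $d\to\infty$ to a law $\nu$ that is not a point mass. Put

$$G(\omega)=\int\frac{\nu(dt)}{\omega-t},\qquad F=1/G.$$

Call $\nu$ *regular* if $F'(\omega_*)=2$ for some $\omega_*$ to the right of its support. This holds if the top of the support is an atom of mass below $1/2$. It also holds if the density near the top is comparable to a power, between 0 and 1, of the distance to the top.

**Theorem 6** (PCA against random projection) *Let $\nu$ be regular and let $k/d\to\gamma$. For all sufficiently small $\gamma>0$, the quantity $-d^{-1}\log\operatorname{Err}$ converges in probability under each of the two projections. As $\gamma\to0$, the limit is $\kappa\gamma^2/8+o(\gamma^2)$, where*

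$$\kappa_{\rm RP}=\frac{\operatorname{Var}(\nu)}{\operatorname{mean}(\nu)^2},\qquad\kappa_{\rm PCA}=\frac{F^4}{4(2\omega_*-F)^2}\Big(\frac{F'''}6-\frac{(F'')^2}4\Big),$$

*and $F$ and its derivatives are evaluated at $\omega_*$.*

At strong compression, the method with the larger $\kappa$ thus has exponentially smaller error. Section 4 shows that either method can win.

*Proof* We use asymptotic freeness of independently rotated matrices [17]. The pair $(\Sigma_0,\Sigma_1)$ converges in joint moments to a free pair $(a,b)$ with common law $\nu$, under a faithful trace $\varphi$. Write $X=a+b$ and $Y=a-b$.

*Step 1: the top of the pooled spectrum.* The Nevanlinna representation gives

$$F(\omega)=\omega-\operatorname{mean}(\nu)-\int\frac{\sigma(dt)}{\omega-t}$$

for a nonzero finite measure $\sigma$ on the convex hull of the support of $\nu$. Put $m_j=\int(\omega_*-t)^{-j}\sigma(dt)$. Then $m_2=1$, $m_3=-F''/2$ and $m_4=F'''/6$.

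Let $H(\omega)=2\omega-F(\omega)$. We use subordination in the following form [18]. The map $H$ is a bijection from $\{\operatorname{Im}\omega>0,\ \operatorname{Im}H(\omega)>0\}$ onto the upper half-plane, and its inverse $\omega(z)$ satisfies $\varphi((z-X)^{-1})=G(\omega(z))$.

We have $H'(\omega_*)=0$, $H''(\omega_*)>0$, and $H'>0$ to the right of $\omega_*$. So the top of the spectrum of $X$ is $x_*=H(\omega_*)$. Near $x_*$, the function $\omega(z)$ is analytic in $\sqrt{z-x_*}$ with nonzero derivative. In particular, the law $\rho$ of $X$ has a density there.

For small $\gamma$, let $P$ be the spectral projector of $X$ on $[x_*-\eta,x_*]$, where $\eta$ is chosen so that $\varphi(P)=\gamma$. Then $\eta\to0$ as $\gamma\to0$.

*Step 2: the second moment of $PYP$.* For large $|z|$, define centred elements $A,B$ by

$$(\omega-a)^{-1}=\frac{1+A}{F(\omega)},\qquad(\omega-b)^{-1}=\frac{1+B}{F(\omega)},\qquad\omega=\omega(z).$$

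Then

$$z-X=F(\omega)(1+A)^{-1}(1-AB)(1+B)^{-1},$$

and the same holds with $A,B$ exchanged. Since $Y=F(\omega)[(1+B)^{-1}-(1+A)^{-1}]$, we get

$$Y(z-X)^{-1}=(1-AB)^{-1}(1+A)-(1-BA)^{-1}(1+B).$$

This is the sum of the nonempty alternating words beginning with $A$, minus those beginning with $B$.

Multiply by the same expansion at $z'$. By freeness, a word of length $n$ has nonzero trace only against its reversal, and that trace is $q^n$, where

$$q=\varphi(A(z)A(z'))=\int\frac{\sigma(dt)}{(\omega(z)-t)(\omega(z')-t)}.$$

There are two words of each length, and each contributes the sign $(-1)^{n-1}$. Therefore

$$\varphi\big(Y(z-X)^{-1}Y(z'-X)^{-1}\big)=\frac{2q}{1+q}. \tag{12}$$

By analytic continuation, (12) holds for nonreal $z,z'$ near $x_*$, where $q$ is close to 1.

The left side of (12) is the double Cauchy transform of the positive measure $I\times J\mapsto\varphi(Y1_I(X)Y1_J(X))$. The right side is analytic in $\sqrt{z-x_*}$ and $\sqrt{z'-x_*}$, and Stieltjes inversion extracts its part that is odd in both. So near $(x_*,x_*)$ this measure has a density with respect to $\rho\otimes\rho$, and the density tends to

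$$v=\frac{\partial_\omega\partial_{\omega'}[2q/(1+q)]}{G'(\omega_*)^2}\bigg|_{\omega=\omega'=\omega_*}=\frac{(m_4-m_3^2)/2}{4/F^4}.$$

Consequently

$$\varphi((PYP)^2)=(v+o(1))\gamma^2. \tag{13}$$

*Step 3: the norm of $PYP$.* Suppose that $h_1,h_2$ are free, positive and invertible, with $\varphi(h_1^{-1})=\varphi(h_2^{-1})=g$. On the free product Hilbert space, Cauchy–Schwarz gives $h_i\ge g^{-1}Q_i$, where $Q_i$ projects onto the reduced words that do not begin in the $i$-th factor. Since $Q_1+Q_2\ge1$, we have $h_1+h_2\ge1/g$.

For small $|\epsilon|$, apply this with $g=G(\omega_*)$ and

$$h_1=(1+\epsilon)\big(G^{-1}((1+\epsilon)g)-a\big),\qquad h_2=(1-\epsilon)\big(G^{-1}((1-\epsilon)g)-b\big).$$

The result is an upper bound on $X+\epsilon Y$ that is smooth and even in $\epsilon$, and equals $x_*$ at zero. Thus $X+\epsilon Y\le x_*+O(\epsilon^2)$. Compressing by $P$ and taking $\epsilon=\pm\sqrt\eta$ gives

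$$\|PYP\|=O(\sqrt\eta). \tag{14}$$

*Step 4: the exponents.* The law $\rho$ has no atom at $x_*-\eta$. Hence the PCA projector can be approximated in normalised Frobenius norm by polynomials in $\Sigma_0+\Sigma_1$, and it converges to $P$ jointly with the covariances.

The spectra stay in a compact subset of $(0,\infty)$, so $K(s)/d$ converges uniformly in $s$. Its limit is concave, and is symmetric about $1/2$ because $a,b$ are exchangeable. By (2) and (3), the error exponent is

$$-\tfrac14\varphi\big(\log(1-D^2)\big),\qquad D=X^{-1/2}PYPX^{-1/2}.$$

By (13) and (14), this equals $(v+o(1))\gamma^2/(4x_*^2)$. That is the stated value for PCA.

For a random projection, $P$ is free from $(a,b)$, and the same formula holds with $PXP$ in place of $X$ on the range of $P$. Free compression multiplies the $n$-th free cumulant by $\gamma^{n-1}$ [19]. It follows that

$$\varphi((PYP)^2)=2\gamma^2\operatorname{Var}(\nu),\qquad\|PYP\|+\|PXP-2\operatorname{mean}(\nu)P\|=O(\sqrt\gamma).$$

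This gives $\kappa_{\rm RP}$. $\square$

## 4 Examples

The examples below are derived from the theorems. We report no simulations.

### 4.1 Examples under random projection

**The effective rank does not order the errors.** Let $k=2n\ge4$ and $d=2k$. Use the normalisation of [1], namely $\lambda_1=1$ and $\|\mu_0-\mu_1\|=1$.

Let $\Lambda_A=\operatorname{diag}(1,\frac18,\dots,\frac18)$, whose effective rank is below $n$. Its mean term is at most 1. At most two eigenvalues of $S_0^{-1}S_1$ differ from 1, and they lie in $[\frac18,8]$. By (3), $\operatorname{Err}(\Lambda_A)\ge c$ for every draw.

Let $\Lambda_B$ have $n$ eigenvalues equal to 1 and the rest equal to $1/900$. Its effective rank exceeds $n$. We have $p_n\ge\binom{4n}n^{-1}\ge(4e)^{-n}$ and $p_{2n}\le900^{-n}$, so $\mathcal E_k\ge n\log\frac{30}{4e}\ge n$. By (9) and (3), with probability at least $1-\delta$,

$$\operatorname{Err}(\Lambda_B)\le(2k/\delta)^Ce^{-k/2}.$$

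Both spectra have full rank, and the one with the larger effective rank has exponentially smaller error.

**Majorisation does not order them either.** Take equal means and $\Lambda_C\propto\operatorname{diag}(899n+1,1,\dots,1)$. After normalising traces, $\Lambda_C$ majorises $\Lambda_B$. So every Schur-concave measure of ID, including the participation ratio and the spectral entropy, is at most as large for $\Lambda_C$. Yet on this scale $p_j=1+899nj/d$, so $\mathcal E_k(\Lambda_C)=O(\log k)$. By Theorem 4, its error is at least $k^{-C}$ with probability at least $1-1/k$.

**The experiments in [1].** There the eigenvalues are sampled in $[0,1]$ subject to a fixed sum. The large-$d$ law of such a uniform sample has density proportional to $e^{-\theta t}$ on $[0,1]$, and a smaller sum corresponds to a larger $\theta$.

As a function of the quantile level, this density is affine, with endpoint ratio $e^{-\theta}$. For $\theta'>\theta$, the quantile map from the first law to the second therefore has increasing derivative. It is convex and fixes 0 and 1, so its ratio to $t$ is nondecreasing and at most 1. These limiting spectra thus form a chain in the decay order, which is consistent with the monotone curves reported in [1].

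### 4.2 Examples under principal component analysis

**PCA can lose all covariance information.** Let $\Sigma_y=\beta I+\alpha\Pi_y$, where $\alpha>0$, $\beta\ge0$ and the $\Pi_y$ are uniform projectors of rank $r\ge k$. The matrix $\Pi_0+\Pi_1-I$ is almost surely positive definite on the range of $\Pi_0$, so its top $k$ eigenvalues are positive. It anticommutes with $\Pi_0-\Pi_1$, which therefore compresses to zero on the PCA subspace.

The two projected covariances are then identical. With equal means the error is exactly $1/2$ at every rank $r\ge k$. This is consistent with the lack of a rank effect in Fig. 5 of [1].

In Theorem 6, $m_4-m_3^2$ is a variance. It vanishes only when $\sigma$ is a point mass, that is, when $\nu$ is supported on two points. A regular three-point spectrum therefore has exponentially small PCA error for small $\gamma$. Setting its two lower values to zero makes it decay faster and raises the error to $1/2$. So PCA is not monotone in the decay order.

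**PCA wins on sample covariance spectra.** Let $\nu$ be the limiting spectrum of $d^{-1}\sum_it_ig_ig_i^T$, where the $g_i$ are standard Gaussian vectors. Assume that $d^{-1}\sum_i\delta_{t_i}$ converges to a finitely supported measure $\vartheta$ on $(0,\infty)$ of mass greater than 1. We claim that

$$\kappa_{\rm PCA}\ge\kappa_{\rm RP},$$

with equality only if $\vartheta$ is supported at one point.

The inverse of $F$ is $\omega(y)=y+\int\frac{ty}{y-t}\,d\vartheta$. Choose $y$ above the support of $\vartheta$ with $\omega'(y)=1/2$. Then $\omega(y)$ lies to the right of the support of $\nu$ [20], so $\nu$ is regular. Put $w(t)=(y-t)^{-2}$. Differentiating the inverse function gives

$$\frac{F'''}6-\frac{(F'')^2}4=16\int t^2w^2\,d\vartheta,\qquad2\omega_*-F=2y^2\int tw\,d\vartheta.$$

Hence

$$\kappa_{\rm PCA}=\frac{\int t^2w^2\,d\vartheta}{(\int tw\,d\vartheta)^2},\qquad\kappa_{\rm RP}=\frac{\int t^2\,d\vartheta}{(\int t\,d\vartheta)^2}.$$

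Since $w$ is increasing, the Cauchy–Schwarz and Chebyshev inequalities give

$$\frac{\int t^2w^2\,d\vartheta}{\int t^2\,d\vartheta}\ge\Big(\frac{\int t^2w\,d\vartheta}{\int t^2\,d\vartheta}\Big)^2\ge\Big(\frac{\int tw\,d\vartheta}{\int t\,d\vartheta}\Big)^2.$$

Both inequalities are strict unless $\vartheta$ is a point mass, which proves the claim.

The equality case gives an independent check on Theorem 6. For i.i.d. white Wishart covariances, the pooled covariance is independent of the whitened class covariances, which are rotation invariant [21]. PCA and random projection must then have identically distributed errors.

## 5 Conclusions

For randomly oriented classes, lower intrinsic dimension lowers the Bayes error if it is understood as faster spectral decay. It need not do so if it is measured by the effective rank, or if the projection is PCA. Under random projection with equal means, the error exponent is the explicit quantity (8).

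Two questions remain open. First, we have not shown that $\varepsilon_k$ in Theorem 5 can be taken to be zero. Exact monotonicity is proved here only for $k=d$ and for the rank, in both cases with equal or isotropic Gaussian means. Second, Theorem 6 assumes equal means and gives only the leading term as $\gamma\to0$. We do not have a closed form for the PCA exponent at general $\gamma$.

## Appendix A: Supplementary lemmas

**Lemma 1** (Tightness of the Chernoff bound) *Inequality (3) holds for any two equally likely nonsingular Gaussians, in any dimension.*

*Proof* The upper bound follows from $\min(f_0,f_1)\le f_0^sf_1^{1-s}$. For the lower bound, assume that the Gaussians differ, and take $S_0=I$ and $S_1=\operatorname{diag}(b_i)$. With $D_i(s)=1-s+sb_i$, the function $K$ is the sum of the concave nonnegative functions

$$A_i(s)=\tfrac12\big(\log D_i(s)-s\log b_i\big)\quad\text{and}\quad\frac{s(1-s)m_i^2}{2D_i(s)}.$$

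By symmetry, let the maximiser satisfy $s_*\le1/2$.

The function $K-A_i$ is concave and nonnegative, so its derivative at $s_*$ is at least $-2K^*$. Thus $A_i'(s_*)\le2K^*$. Also $A_i(1/2)\le K^*$ gives $\log b_i\le4K^*+2$. Together these give

$$\frac{b_i-1}{D_i(s_*)}\le8K^*+2=:\frac1h.$$

So $D_i\le2D_i(s_*)$ on $[s_*,s_*+h]\subset[0,1]$. Since

$$-K''=\sum_i\Big[\frac{(b_i-1)^2}{2D_i^2}+\frac{m_i^2b_i}{D_i^3}\Big],$$

we have $-K''\ge v/8$ on this interval, where $v=-K''(s_*)$. Nonnegativity of $K$ then gives

$$v\le16K^*/h^2\le C(1+K^*)^3.$$

Let $Q$ be the Gaussian law proportional to $f_0^{s_*}f_1^{1-s_*}$. Under $Q$, the log-likelihood ratio $\ell$ is a polynomial of degree at most two, with mean 0 and variance $v$. Moreover,

$$\operatorname{Err}\ge\tfrac12e^{-K^*-1}Q(|\ell|\le1).$$

Gaussian polynomials of degree at most two have comparable $L^1$, $L^2$ and $L^4$ norms. Hence $Q(\ell>0)$ and $Q(\ell<0)$ are at least an absolute constant $c_0>0$. If $Q(|\ell|\le1)\ge c_0/2$, we are done. Otherwise $\ell$ clipped to $[-1,1]$ has variance at least $c_0^2$. The Gaussian Poincaré inequality, in whitened coordinates, gives

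$$c_0^2\le\mathbb E_Q\big[\|\nabla\ell\|^2\,1_{|\ell|\le1}\big]\le Cv\,Q(|\ell|\le1)^{1/2}.$$

So $Q(|\ell|\le1)\ge c/v^2$, which proves the lower bound. $\square$

**Lemma 2** (Random compressions) *Let $U_0,U_1$ be independent uniform $k\times d$ frames, and let $W_y=\frac dkU_y\operatorname{diag}(x)U_y^T$ with $\sum_ix_i=0$. As $k\to\infty$, uniformly in $d\ge k$ and $x$,*

$$\operatorname{tr}W_y=o_P(\|x\|),\qquad\|W_y\|_F^2=(1+o_P(1))\|x\|^2,$$

$$\operatorname{tr}(W_0W_1)=o_P(\|x\|^2),\qquad\|W_y\|\le C\|x\|_\infty+o_P(\|x\|).$$

*If $\sum_ix_i\ne0$, the last bound holds with $|\sum_ix_i|/k$ added.*

*Proof* Normalise $\|x\|=1$ and put $Y=\frac dk\operatorname{diag}(x)$. For a standard Gaussian vector $g$ and $u=g/\|g\|$, we have $u^TYu=\mathbb E[g^TYg/d\mid u]$. The moments and exponential moments of $u^TYu$ are therefore bounded by those of this Gaussian quadratic form.

Bernstein's inequality and a $1/4$-net of size $9^k$ give $\|W_y\|\le C(k^{-1/2}+\|x\|_\infty)$ with probability tending to one. Subtracting the mean of $x$ proves the final sentence of the lemma. By polarisation, every entry of $W_y$ also has $L^4$ norm at most $C/k$.

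The entries are centred. Diagonal entries have variance $2\|Y\|_F^2/(d(d+2))$ and are negatively correlated. Entries above the diagonal have variance $\|Y\|_F^2/((d-1)(d+2))$ and are uncorrelated. It follows that

$$\mathbb E(\operatorname{tr}W_y)^2=O(1/k),\qquad\mathbb E(\operatorname{tr}W_0W_1)^2=O(1/k^2),\qquad\mathbb E\|W_y\|_F^2=1+O(1/k).$$

Finally, the Poincaré inequality on $SO(d)$ has constant $C/d$ [22]. Together with the fourth-moment bounds, it gives

$$\operatorname{Var}\|W_y\|_F^2\le\frac Cd\,\mathbb E\big[\|W_y\|_F^2\,\|U_yY\|_F^2\big]\le\frac Cd\cdot\frac kd\|Y\|_F^2=\frac Ck.\qquad\square$$

## References

1. Palias, E., Kabán, A.: The effect of intrinsic dimension on the Bayes-error of projected quadratic discriminant classification. Stat. Comput. **33**, 87 (2023)
2. Marshall, A.W., Olkin, I., Proschan, F.: Monotonicity of ratios of means and other applications of majorization. In: Inequalities. Academic Press (1967)
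3. Kabán, A.: Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. In: Asian Conference on Machine Learning (2015)
4. Reboredo, H., Renna, F., Calderbank, R., Rodrigues, M.R.D.: Bounds on the number of measurements for reliable compressive classification. IEEE Trans. Signal Process. **64** (2016)
5. Nokleby, M., Rodrigues, M., Calderbank, R.: Discrimination on the Grassmann manifold: fundamental limits of subspace classifiers. IEEE Trans. Inf. Theory **61** (2015)
6. Bandeira, A.S., Mixon, D.G., Recht, B.: Compressive classification and the rare eclipse problem. arXiv:1404.3203 (2014)
7. Chang, W.-C.: On using principal components before separating a mixture of two multivariate normal distributions. Appl. Stat. **32** (1983)
8. Tembine, H.: The risk shadow of principal component analysis. arXiv:2606.14533 (2026)
9. Artemiou, A., Li, B.: On principal components and regression: a statistical explanation of a natural phenomenon. Stat. Sin. **19** (2009)
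10. Chen, B., Kortje, J.: Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827 (2024)
11. Sra, S.: Positive definite matrices and the S-divergence. Proc. Am. Math. Soc. **144** (2016)
12. Cordero-Erausquin, D., Fradelizi, M., Maurey, B.: The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal. **214** (2004)
13. Marcus, A.W., Spielman, D.A., Srivastava, N.: Finite free convolutions of polynomials. Probab. Theory Relat. Fields **182** (2022)
14. Yu, Y.: On the inclusion probabilities in some unequal probability sampling plans without replacement. Bernoulli **18** (2012)
15. Lehner, F.: On the computation of spectra in free probability. J. Funct. Anal. **183** (2001)
16. Bun, J., Bouchaud, J.-P., Potters, M.: Overlaps between eigenvectors of correlated random matrices. Phys. Rev. E **98** (2018)
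17. Collins, B., Śniady, P.: Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Commun. Math. Phys. **264** (2006)
18. Belinschi, S.T., Bercovici, H.: Atoms and regularity for measures in a partially defined free convolution semigroup. Math. Z. **248** (2004)
19. Nica, A., Speicher, R.: Lectures on the Combinatorics of Free Probability. Cambridge University Press (2006)
20. Silverstein, J.W., Choi, S.-I.: Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivar. Anal. **54** (1995)
21. Olkin, I., Rubin, H.: Multivariate beta distributions and independence properties of the Wishart distribution. Ann. Math. Stat. **35** (1964)
22. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
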